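# How Much Structural Uncertainty Can a Tractable Circuit Hold?

Claude

*Autonomous unpublished manuscript*

## Abstract

Probabilistic circuits have been proposed as compact, queryable approximations to the Bayesian posterior over directed acyclic graphs (DAGs). We determine how accurate such approximations can be. For $d$ variables, in-degree at most $k$, and any circuit size $M$ between $d^2$ and $e^{cd}$, the worst-case KL divergence of the best circuit is $\Theta(d\ln(1+\kappa))$, where $\kappa=\min\{k,d/\ln M\}$. The leading constant tends to $1$ as $\kappa$ grows. The upper bound rests on an inequality valid for every dataset: a single one of the $d!$ orders carries at least a fraction $(e(k+1))^{-d}$ of the posterior. The lower bound is unconditional and applies to all sum-product networks. OrderSPNs therefore attain the optimal rate, but until $\ln M$ exceeds $d/k$, so does one order. We also show that $(O(k\ln d))^d$ sampled orders reproduce the order-modular posterior, and we characterize the optimal error, network by network, for weakly coupled linear Gaussian models.

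## 1 Introduction

Observational data rarely identify a single causal graph. Bayesian structure learning therefore reports a posterior distribution over DAGs, from which one can read off edge probabilities, condition on expert knowledge, or average causal effects. This distribution is far too large to tabulate, so in practice it is replaced by an approximate representation.

The classical representation is a sample of topological orders (Friedman & Koller, 2003). Wang, Wicker and Kwiatkowska (2022) argued that a sample covers too little of the factorially large space of orders. They introduced OrderSPNs, sum-product networks that can cover exponentially many orders relative to their size and that answer queries exactly. Their analysis counts the orders a circuit covers. It leaves open how much *posterior mass* a circuit of a given size can cover, and they ask whether other circuit families could be used instead.

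We answer the first question in the minimax sense, for all sum-product networks at once. To leading order, the best achievable KL divergence is
$$d\,\ln\min\Big\{k,\ \frac{d}{\ln M}\Big\}.$$
The two terms correspond to two regimes. When $\ln M\le d/k$, the error is set by the sparsity of the graph, and one well-chosen order attains it. Beyond this threshold, circuits improve on samples of orders by a growing margin. The main results are these:

- We prove that, for any modular posterior, sorting one sampled DAG from its sinks gives an order with expected KL divergence at most $d\ln(e(k+1))$. Counting orders gives only about $d\ln d$.
- For the order-modular posterior, we show that $(O(k\ln d))^d/\varepsilon$ sampled orders give expected KL divergence at most $\varepsilon$. A factor $(\ln d)^{\Omega(d)}$ is necessary even for $k=2$.
- We prove a matching lower bound for circuits of every size. It assumes neither determinism nor any order structure, and no complexity-theoretic conjecture.
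- We show that the same rate arises on typical data from linear Gaussian networks with weak edges. There, OrderSPNs are optimal among circuits over parent sets, up to $O(d)$, on each individual network.

## 2 Related Work

Conditioning on an order makes a modular posterior factorize (Friedman & Koller, 2003), and dynamic programming sums over all orders in about $2^d$ steps (Koivisto & Sood, 2004). Niinimäki et al. (2016) interpolate between these methods using bucket orders. Layering a DAG by depth avoids the bias of summing over orders (Kuipers & Moffa, 2017; Talvitie et al., 2019). Our construction for large circuits combines the last two ideas. To our knowledge, no earlier result bounds the error of an order-based approximation in terms of the in-degree for arbitrary data.

Circuits were used as variational families by Shih & Ermon (2020), and for structure learning by Wang et al. (2022). Exponential size lower bounds are known for directed spanning trees (Jerrum & Snir, 1982; see also Kluk & Nederlof, 2025), for spanning trees (Martens & Medabalimi, 2014), and for linear orders (de Haan, 2018). These concern exact or arbitrarily accurate representation. Leland & Choi (2025) prove hardness results at constant error, and Le (2026) gives matching KL bounds for polynomial-size circuits on a grid model.

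Our lower bound builds on the rectangle method (Bova et al., 2016) and on Jerrum and Snir's use of two-cycles. As in depth reduction (Agrawal & Vinay, 2008), we cut the circuit into many pieces. This is what allows errors much larger than $d$.

## 3 Background

### 3.1 Bayesian Structure Learning

Let $V=\{1,\dots,d\}$ with $d\ge4$. A directed graph $G$ is a tuple of parent sets $G_v$, which we call its *columns*, and $|G|$ is its number of edges. A modular prior and likelihood combine into local scores $w_v(P)\ge0$. The posterior over DAGs is
$$p(G)=\frac{w(G)}{Z},\qquad w(G)=\prod_v w_v(G_v),\qquad Z=\sum_{G\text{ acyclic}}w(G)>0 .$$
The scores are *$k$-sparse* if $w_v(P)=0$ whenever $|P|>k$.

For an order $\sigma$, let $\sigma^{<v}$ be the set of predecessors of $v$, and write $G\models\sigma$ if $G_v\subseteq\sigma^{<v}$ for all $v$. Put
$$z_v(U)=\sum_{P\subseteq U}w_v(P),\qquad Z_\sigma=\prod_v z_v(\sigma^{<v}).$$
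If $Z_\sigma>0$, conditioning $p$ on $G\models\sigma$ gives the *fixed-order distribution* $p_\sigma(G)=w(G)\mathbf 1[G\models\sigma]/Z_\sigma$. Its columns are independent.

Order-based methods often target the joint distribution proportional to $w(G)\mathbf 1[G\models\sigma]$. Its graph marginal is the *order-modular posterior* $p^{\rm ord}(G)\propto w(G)\,\mathrm{ext}(G)$, where $\mathrm{ext}(G)$ counts the topological orders of $G$.

We measure error by the variational divergence $\mathrm{KL}(q\|p)$ between distributions over graphs. Jensen's inequality links it to coverage:
$$\mathrm{KL}(q\|p)\ \ge\ -\ln p(\operatorname{supp}q),\tag{1}$$
with equality when $q$ is $p$ conditioned on an event. In particular, $\mathrm{KL}(p_\sigma\|p)=\ln(Z/Z_\sigma)$.

### 3.2 Sum-Product Networks

A *circuit* is a sum-product network over the edge indicators $\mathbf 1[u\in G_v]$. The *scope* of a node is the set of indicators it describes. Sum nodes mix children of equal scope with positive weights, and product nodes multiply children of disjoint scopes. A leaf is an arbitrary distribution over some indicators of one column. Nodes may be shared, and the *size* is the number of wires. This class includes probabilistic sentential decision diagrams (PSDDs) over the indicators.

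In a *column circuit*, every leaf describes a whole column, so scopes can be viewed as subsets of $V$.

An *OrderSPN* (Wang et al., 2022) labels each sum node and leaf by disjoint sets $(S_1,S_2)$. The node describes the columns in $S_2$, whose parents lie in $S_1\cup S_2$. Each product splits $S_2$ into an earlier part $S_{21}$ and a later part $S_{22}$, with children labelled $(S_1,S_{21})$ and $(S_1\cup S_{21},S_{22})$. We identify an OrderSPN with its graph marginal, which is a column circuit. Each $p_\sigma$ is an OrderSPN of size $3(d-1)$.

## 4 The Size–Accuracy Tradeoff

Define the minimax error
$$R(d,k,M)=\sup_{k\text{-sparse scores}}\ \ \inf_{\text{circuits }q\text{ of size}\le M}\mathrm{KL}(q\|p),$$
and define $R^{\rm ord}$ in the same way with $p^{\rm ord}$ in place of $p$.

**Theorem 1.** *There are absolute constants $c,C>0$ such that the following holds for all $k\ge1$ and $d^2\le M\le2^d$. Let*
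$$r=\frac d{\ln M},\qquad \kappa=\min\{k,r\},\qquad D=1+\frac{\ln\kappa}{\ln(er/\kappa)} .$$

*(a) $\ d\ln(\kappa/D)-Cd\ \le\ R(d,k,M)\ \le\ d\ln\kappa+Cd$.*

*(b) If $M\le e^{cd}$, then $R(d,k,M)\ge cd$.*

*(c) $\ |R^{\rm ord}(d,k,M)-d\ln\kappa|\le Cd\ln\ln d$.*

*The upper bounds are attained by OrderSPNs.*

Since $1\le D\le1+\ln\kappa$, part (a) gives $R=(1+o(1))\,d\ln\kappa$ as $\kappa\to\infty$. Together with (b), it gives $R=\Theta(d\ln(1+\kappa))$ for all $M\le e^{cd}$. If $\ln M\le d/k^2$, then $D\le2$ and
$$R(d,k,M)=d\ln k\pm O(d).$$
The rest of this section develops the upper bounds, and Section 5 develops the lower bounds. All proofs are in the Appendix.

### 4.1 A Single Order

For a DAG $G$, let $\sigma(G)$ be the order built from back to front by repeatedly deleting the sink with the smallest label.

**Proposition 1.** *For any local scores and any $0<\rho<1$,*
$$\sum_{G\text{ acyclic},\ w(G)>0}\rho^d(1-\rho)^{|G|}\,\frac{w(G)}{Z_{\sigma(G)}}\ \le\ 1.\tag{2}$$
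*Consequently, if $\bar k=\mathbb E_p|G|/d$ is the posterior mean in-degree, then*
$$\mathbb E_{G\sim p}\,\mathrm{KL}(p_{\sigma(G)}\|p)\le d\ln\big(e(\bar k+1)\big).$$
*For $k$-sparse scores, it follows that $\max_\sigma Z_\sigma\le Z\le(e(k+1))^d\max_\sigma Z_\sigma$.*

Intuitively, the order need not be described separately from the graph. As sinks are deleted, their parent sets *name* the vertices that may become sinks next. It is enough to say which mention of each vertex is its last, and this costs about $\ln k$ nats per vertex instead of $\ln d$.

The base $e(k+1)$ is optimal up to a constant factor. For $k<d$, split $V$ into blocks of size $k+1$, with one smaller block if necessary, and make $p$ concentrate uniformly on the graphs that form a complete DAG within each block. (Take $w_v(P)=\lambda^{|P|}$ for $P$ inside the block of $v$, and let $\lambda\to\infty$.) There are $k^de^{-O(d)}$ such graphs at least, and each order is consistent with only one. On this instance, even a mixture of $2^d$ fixed-order distributions has error at least $d\ln k-O(d)$.

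### 4.2 Sampled Orders

The order-modular posterior needs a different argument, because it weights $G$ by the non-modular factor $\mathrm{ext}(G)$. Write $H_d=\sum_{j\le d}1/j$.

**Proposition 2.** *Let the scores be $k$-sparse, and draw $\sigma_1,\dots,\sigma_m$ independently with probabilities proportional to $Z_\sigma$. Then*
$$\mathbb E\,\mathrm{KL}(p_{\sigma_1}\|p^{\rm ord})\le d\ln(e^2kH_d),\qquad
\mathbb E\,\mathrm{KL}\Big(\frac1m\sum_{i}p_{\sigma_i}\,\Big\|\,p^{\rm ord}\Big)\le\frac{(e^2kH_d)^d}{m}.$$

For fixed $k$, the number of orders needed is therefore $e^{O(d\ln\ln d)}=(d!)^{o(1)}$. The double logarithm cannot be removed.

**Proposition 3.** *For $d$ divisible by $3$, there are $2$-sparse scores for which every mixture $q$ of $m$ fixed-order distributions satisfies*
$$\mathrm{KL}(q\|p^{\rm ord})\ge\tfrac d3\ln\ln d-O(d)-\ln m .$$

### 4.3 Bucket Orders

Larger circuits can leave part of the order undecided. A *bucket order* is an ordered partition of $V$. A DAG *respects* it if no edge leads from a later bucket to an earlier one. An order respects it if it lists the buckets in sequence.

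**Proposition 4.** *Fix a bucket order with buckets of size at most $b$, respected with positive posterior probability. There is an OrderSPN with shared nodes, of size at most $6d\,4^b$, for $p$ conditioned on $G$ respecting it. The same holds for the order-modular distribution conditioned on $\sigma$ respecting it.*

Some such bucket order has probability at least $\lceil d/b\rceil^{-d}$. Taking $b=\Theta(\ln M)$ gives the second term of the tradeoff.

## 5 Lower Bounds for Tractable Representations

A circuit need not follow any topological order, and different branches may split the variables differently. Nevertheless, acyclicity imposes a common restriction. If two columns are modelled independently, only one direction of the edge between them can be allowed.

Call a family of DAGs *confined* by a partition $\Pi$ of $V$ if, for all $u,v$ in different parts, at most one of the edges $u\to v$ and $v\to u$ occurs anywhere in the family.

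**Proposition 5.** *Let a column circuit of size $M$ be supported on DAGs, and let $b\ge1$ be an integer. Its support is a union of at most $(4M)^{2d/b}$ families, each confined by a partition with parts of size at most $b$.*

For $b=\lfloor\ln M\rfloor$ there are only $e^{O(d)}$ families. Up to this factor, a circuit can be uncertain about edge directions only within clusters of logarithmic size.

To handle circuits that split columns, call a collection $\mathcal P$ of sets *rigid* if there are no disjoint sets $I,J$ and subsets $A\ne A'$ of $I$ and $B\ne B'$ of $J$ such that $A\cup B$, $A\cup B'$, $A'\cup B$ and $A'\cup B'$ all lie in $\mathcal P$.

**Proposition 6.** *Suppose that, for every $v$, the values of $G_v$ in the support of a circuit of size $M$ form a rigid collection. Then a column circuit of size at most $3dM$ has the same support.*

Our hard posterior is uniform over the acyclic orientations of a random graph of degree $\Theta(\kappa)$, with a checksum added to each parent set to make it rigid. There are roughly $\kappa^d$ orientations. Small clusters contain few edges, so a confined family holds only $O(D)^d$ of them.

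For structured column circuits, the lower bound in Theorem 1(a) also survives negative or complex weights (Appendix B.5).

## 6 Linear Gaussian Networks

Posteriors of this kind arise whenever there are enough data to detect edges but too few to orient them.

Consider $N$ independent observations of $\boldsymbol X=\boldsymbol XB+\boldsymbol\epsilon$, where $\boldsymbol\epsilon\sim\mathcal N(0,I)$. The matrix $B$ is supported on a DAG whose skeleton $\Gamma$ has maximum degree at most $k$, and its nonzero entries have magnitudes in $[\theta,2\theta]$. The learner uses unit noise variances, independent $\mathcal N(0,1)$ priors on the weights, and a prior proportional to $d^{-a|G|}$ on DAGs of in-degree at most $k$.

For a partition $\Pi$ of $V$, let $\deg_\Pi(v)$ count the neighbours of $v$ in its own part. Define
$$\Phi_\Gamma(b)=\min_{\Pi:\text{ parts of size}\le b}\ \sum_{v}\ln\frac{1+\deg(v)}{1+\deg_\Pi(v)} .$$

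**Theorem 2.** *There are absolute constants $a,C$ such that, if*
$$C\theta^{-2}\ln(dN)\le N\le k^{-2}\theta^{-3},$$
*then the following holds with probability at least $1-1/d$ over the data. For every $M\ge\max\{d^2,24d\}$, with $b=\lfloor\log_4(M/(6d))\rfloor$:*

- *every column circuit $q$ of size at most $M$ has $\mathrm{KL}(q\|p)\ge\Phi_\Gamma(b)-Cd$;*
- *some OrderSPN $q$ of size at most $M$ has $\mathrm{KL}(q\|p)\le\Phi_\Gamma(b)+Cd$.*

The conditions can be met with $\theta=\Theta(1/(k^2\ln d))$ and $N=O(k^4\ln^3d)$. In this regime, the error is determined by how well the true skeleton clusters. It is $O(d)$ for a network of small modules in which each vertex keeps a constant fraction of its neighbours. For the random skeleton of Appendix B.3, it reaches the lower bound of Theorem 1(a).

## 7 Conclusion

We have determined, to leading order, the worst-case accuracy of tractable circuits as approximations to the posterior over DAGs. OrderSPNs attain the optimal rate, so replacing them by PSDDs or other sum-product networks cannot improve it. Their leading-order advantage over a single order begins when $\ln M$ passes $d/k$. This is consistent with the experiments of Wang et al. (2022), in which $d/\ln M$ is below $3$. It also shows that keeping this worst-case advantage as $d$ grows requires exponential size.

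Several questions remain. We have not determined the $O(d)$ term, which matters for small $k$, nor whether the factor $D$ is needed near the threshold. Our upper bounds concern representation, and assume access to posterior samples or to an optimizer. It would also be useful to extend the network-by-network description of Theorem 2 to stronger edges.

# Appendix

Throughout, $O(\cdot)$ hides only absolute constants.

## A Proofs of the Order-Based Results

### A.1 Proof of Proposition 1

Consider the following random procedure, in which every coin is independent and shows heads with probability $\rho$. Set $U=V$. Toss one coin for each vertex, and declare the vertex *ready* on heads. While $U\neq\emptyset$:

1. Remove the smallest ready vertex $v$ from $U$. Fail if there is none.
2. Draw $G_v\subseteq U$ with probability $w_v(G_v)/z_v(U)$. Fail if $z_v(U)=0$.
3. Toss one coin for each $u\in G_v$, and declare $u$ ready on heads.

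Fix a DAG $G$ with $w(G)>0$. Consider the run in which:

- the initial coins show heads exactly at the sinks of $G$;
- step 2 always draws the column of $G$;
- in step 3, the coin for $u$ shows heads exactly when $u$ has no child left in $U$.

By induction, the ready vertices of $U$ are exactly the sinks of the subgraph of $G$ induced by $U$. The run therefore removes the vertices in the reverse of the order $\sigma(G)$, and outputs $G$. It tosses $d+|G|$ coins, with exactly one head for each vertex. Its probability is thus the term of $G$ in (2). Runs with different outputs are disjoint events, which proves (2).

Inequality (2) says that $\mathbb E_p\big[\rho^d(1-\rho)^{|G|}Z/Z_{\sigma(G)}\big]\le1$. By Jensen's inequality,
$$\mathbb E_p\ln\frac{Z}{Z_{\sigma(G)}}\le d\ln\frac1\rho+d\bar k\ln\frac1{1-\rho}.$$
Take $\rho=1/(\bar k+1)$ and use $\bar k\ln(1+1/\bar k)\le1$. (If $\bar k=0$, let $\rho\to1$.) The last claim follows because $\bar k\le k$ and some order does at least as well as the average. ∎

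### A.2 Proof of Proposition 2

Let $\pi(\sigma)\propto Z_\sigma$. In the joint distribution, $G$ given $\sigma$ has law $p_\sigma$, and $\sigma$ given $G$ is uniform over the topological orders of $G$. Summing over pairs of positive probability, define
$$S=\sum_{\sigma,G}\frac{\pi(\sigma)\,p_\sigma(G)^2}{p^{\rm ord}(G)}=\sum_{\sigma,G}\frac{p_\sigma(G)}{\mathrm{ext}(G)} .$$
Jensen's inequality bounds the first expectation in the proposition by $\ln S$. Since $\mathrm{KL}\le\chi^2$, the second is at most
$$\frac1m\sum_G\frac{\operatorname{Var}_{\sigma\sim\pi}\,p_\sigma(G)}{p^{\rm ord}(G)}=\frac{S-1}m .$$
It remains to show that $S\le(e^2kH_d)^d$.

**Counting topological orders.** Let $G\models\sigma=(v_1,\dots,v_d)$. Let $j+\ell_j$ be the position of the first child of $v_j$, or $d+1$ if $v_j$ has no child. The set of $t\in[1,d+1)^V$ with $t_u<t_v$ for every edge $u\to v$ has volume $d^d\,\mathrm{ext}(G)/d!$ (Stanley, 1986). It contains the box defined by $t_{v_j}\in[j,j+\ell_j)$. Hence
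$$\mathrm{ext}(G)\ge\frac{d!}{d^d}\prod_j\ell_j\ge e^{-d}\prod_j\ell_j,$$
and so
$$S\le e^d\sum_{\sigma,G}\ \prod_{j=1}^d\frac1{\ell_j}\cdot\frac{w_{v_j}(G_{v_j})}{z_{v_j}(\{v_1,\dots,v_{j-1}\})}.\tag{3}$$

**Summing from the back.** Enumerate the pairs $(v_j,G_{v_j})$ for $j=d,d-1,\dots,1$. Once the pairs at positions above $j$ are fixed, there are $j$ candidates for $v_j$, and $\ell_j$ depends only on which is chosen. For each $\ell$, at most $k$ candidates have their first child at position $j+\ell$. A candidate with no child has $\ell_j=d+1-j$. Given $v_j$, the ratios $w/z$ sum to at most $1$ over $G_{v_j}$.

Whatever the earlier choices, the factors at step $j$ therefore sum to at most
$$kH_d+\frac{j}{d+1-j}\le kH_d\,\frac{d+1}{d+1-j}.$$
The sum in (3) is at most the product of these bounds, which is $(kH_d)^d(d+1)^d/d!\le(ekH_d)^d$. ∎

### A.3 Proof of Proposition 3

Let $d=3n$. Use vertices $s_1,\dots,s_{2n}$ and $u_{n+1},\dots,u_{2n}$. Each $s_j$ has one allowed parent set, with score $1$, consisting of whichever of $s_{j-1}$ and $u_j$ exist. Each $u_j$ has exactly one parent $s_{j-x_j}$, where $x_j\le n$ is a power of two, with score $1/x_j$. There are $L=\lfloor\log_2n\rfloor+1$ choices for each $x_j$, and all combinations are acyclic.

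To count topological orders, insert the $u_j$ into the sequence $s_1,\dots,s_{2n}$ in nondecreasing order of $x_j$. The number of places for $u_j$ is $x_j$ plus the number of previously inserted $u_i$ lying between $s_{j-x_j}$ and $s_j$. Any such $u_i$ has $|i-j|<x_j$. So there are between $x_j$ and $3x_j$ places. It follows that $1\le w(G)\,\mathrm{ext}(G)\le3^n$, and thus $p^{\rm ord}(G)\le(3/L)^n$.

Under any $p_\sigma$, each $\log_2x_j$ has a shifted, truncated geometric distribution with ratio $1/2$, whose entropy is at most $\ln4$. So $q$ has entropy at most $\ln m+n\ln4$, and $\mathrm{KL}(q\|p^{\rm ord})\ge n\ln(L/12)-\ln m$. ∎

### A.4 Proof of Proposition 4

Given a DAG that respects the bucket order, divide each bucket into layers by the length of the longest path inside the bucket ending at each vertex. List the vertices by bucket, then by layer, then by label. We build an automaton that checks this listing.

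Within a bucket $B$, let $S$ be the union of the earlier buckets. A state is a triple $(X,Y,W)$ of disjoint subsets of $B$. Here $W$ is the current layer so far, $Y$ is the previous layer, and $X$ holds the layers before that. The initial state is $(\emptyset,\emptyset,\emptyset)$. An unplaced vertex $u\in B$ can be placed in two ways:

- *Continue the layer.* If $u$ exceeds every element of $W$, move to $(X,Y,W\cup\{u\})$. Require $G_u\subseteq S\cup X\cup Y$, and also $G_u\cap Y\ne\emptyset$ if $Y\neq\emptyset$.
- *Start a layer.* If $W\ne\emptyset$, move to $(X\cup Y,W,\{u\})$. Require $G_u\subseteq S\cup X\cup Y\cup W$ and $G_u\cap W\ne\emptyset$.

When $B$ is exhausted, move to the initial state of the next bucket. A graph satisfies the requirements along exactly one complete path if it is a DAG respecting the bucket order, and along none otherwise.

Make each state a sum node. Make each transition a product of the next state and a leaf equal to $w_u$ restricted by the requirement. States with only one unplaced vertex in $V$ become leaves. Delete nodes that are identically zero, and normalize the rest. The result is an OrderSPN for the conditioned posterior. A bucket contributes at most $4^b$ states, each with at most $2|B|$ transitions of three wires, giving at most $6d\,4^b$ wires in total.

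For the order-modular distribution, let the state be the set of placed vertices, and require only that $G_u$ lie within it. ∎

## B Proofs of the Lower Bounds and of Theorem 1

A *parse tree* is obtained from the root by keeping one child of each sum node and all children of each product node. It is a parse tree *of $G$* if all its leaves are positive at $G$. A graph lies in the support exactly when it has a parse tree.

We use the following **exchange property**. Suppose $G$ and $G'$ both have parse trees containing a node $g$. Then so does the graph that agrees with $G'$ on the scope of $g$ and with $G$ elsewhere. Indeed, by decomposability, the subtree below $g$ can be replaced without affecting the rest.

### B.1 Proof of Proposition 5

Split product nodes so that each has at most two children. The circuit then has at most $2M+1$ nodes.

For each $G$ in the support, fix a parse tree and set $U=V$. While $|U|>b$, do the following. Descend from the root, always choosing a child whose scope contains the most elements of $U$. Stop at the first node $g$ with $|\mathrm{sc}(g)\cap U|\le b$. Its parent had more than $b$ such elements, so $|\mathrm{sc}(g)\cap U|>b/2$. Record $g$, make $\mathrm{sc}(g)\cap U$ a part, and remove this part from $U$. What remains of $U$ at the end is the last part.

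At most $2d/b$ nodes are recorded, so there are at most $(2M+2)^{2d/b}\le(4M)^{2d/b}$ possible sequences. Group the graphs by their sequence, which also determines the partition.

Let $G,G'$ be in the same group, and suppose the part of $u$ was created before that of $v$, by the node $g$. Then $u\in\mathrm{sc}(g)$ and $v\notin\mathrm{sc}(g)$. If $u\in G_v$ and $v\in G'_u$, the exchange property gives a supported graph containing both $u\to v$ and $v\to u$. This contradicts acyclicity, so each group is confined. ∎

### B.2 Proof of Proposition 6

By the exchange property, the graphs with a parse tree containing $g$ form a product $\mathrm{In}(g)\times\mathrm{Out}(g)$ of assignments inside and outside the scope of $g$. Let $O(g)$ be the set of columns on which $\mathrm{In}(g)$ is not constant. Rigidity implies that $\mathrm{Out}(g)$ is constant on each column in $O(g)$.

Let $F(g)$ be the set of restrictions of these graphs to the whole columns in $O(g)$. Working upwards, we build a column circuit node with scope $O(g)$ and support $F(g)$. Nodes with $O(g)=\emptyset$ are omitted.

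- If $g$ is a leaf, then $|O(g)|\le1$. Use a leaf with support $F(g)$.
- Let $g$ be a product with children $g_i$. The sets $O(g_i)$ are disjoint, since variation inside one child is variation outside each of the others. Their union is $O(g)$, and $F(g)=\prod_iF(g_i)$.
- Let $g$ be a sum with a child $g'$, so that $O(g')\subseteq O(g)$. The graphs with a parse tree using this wire form $\mathrm{In}(g')\times\mathrm{Out}(g)$. They restrict to $F(g')$ on $O(g')$ and are constant on $O(g)\setminus O(g')$. Multiply the node for $g'$ by point-mass leaves for these constants, and sum over $g'$.

Finally, multiply the root by point masses for its constant columns. The size is at most $(d+1)M+d\le3dM$. ∎

### B.3 The Hard Skeleton

Let $\mathrm{ao}(\Gamma)$ count the acyclic orientations of an undirected graph $\Gamma$. The following bounds are known (Goddard et al., 1993; Kahale & Schulman, 1996). We include the short proof.

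**Lemma 1.** $\ \prod_v\frac{\deg(v)+1}{e}\le\mathrm{ao}(\Gamma)\le\prod_v(\deg(v)+1)$.

*Proof.* Two distinct orientations with equal in-degrees differ on a set of edges containing a directed cycle. So an acyclic orientation is determined by its in-degrees, which gives the upper bound.

For the lower bound, add the vertices in random order. If $v$ has $j_v$ earlier neighbours, every acyclic orientation extends to $v$ in at least $j_v+1$ ways, by inserting $v$ into a topological order. Since $j_v$ is uniform on $\{0,\dots,\deg(v)\}$, we have $\mathbb E\ln(j_v+1)\ge\ln(\deg(v)+1)-1$. ∎

With the notation of Theorem 1, set $\Delta=\lfloor\kappa/2\rfloor$ and $n=d-\Delta$. Since $M\ge d^2$, we have $\Delta\le d/(4\ln d)$. Thus $n\ge d/2$ and $d^\Delta\le e^d$.

**Lemma 2.** *If $\kappa$ exceeds an absolute constant, there is a graph $\Gamma$ on $n$ vertices, of maximum degree at most $\Delta$, such that:*

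1. *all but at most $n/\Delta$ vertices have degree at least $\Delta/4$;*
2. *every independent set has size at most $\alpha=10n(\ln\Delta)/\Delta$;*
3. *every set of $s\le\ln M$ vertices spans at most $4Ds$ edges.*

*Proof.* Include each edge independently with probability $\rho=\Delta/(2n)$. Then delete all edges at vertices of degree above $\Delta$.

Call a vertex *spoiled* if, before the deletion, its degree lies outside $[\Delta/4,\Delta]$ or it has a neighbour of degree above $\Delta$. By Chernoff's bound, this has probability at most $(\Delta+2)e^{-\Omega(\Delta)}$. By Markov's inequality, with probability at least $3/4$ at most $n/\Delta$ vertices are spoiled. This gives property 1.

For $s=\lceil8n(\ln\Delta)/\Delta\rceil+1$, the probability of an independent $s$-set before the deletion is at most
$$\big((en/s)\,e^{-\rho(s-1)/2}\big)^s\le(e/\Delta)^s\le1/4.$$
The deletion increases the independence number by at most the number of spoiled vertices. This gives property 2.

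For $s\le\ln M$, put $x=sr/(2n)\le1$. There are at most $(er/x)^s$ sets of size $s$. With $m=\lceil4Ds\rceil\ge4s$, a given set spans at least $m$ edges with probability at most
$$\Big(\frac{es^2\rho}{2m}\Big)^m\le\Big(\frac{x\kappa}{er}\Big)^{4Ds}.$$
By the definition of $D$, we have $(er/\kappa)^D=er$. The union bound for size $s$ is therefore at most $(er)^{-3s}$. These bounds sum to less than $1/4$, which gives property 3. All three properties hold together with positive probability. ∎

### B.4 Proof of Theorem 1

**Upper bounds.** A fixed-order distribution has size $3(d-1)\le M$. Proposition 1 gives $R\le d\ln k+O(d)$, and Proposition 2 gives $R^{\rm ord}\le d\ln k+O(d\ln\ln d)$.

If $d$ is below an absolute constant, the best single order has error at most $\ln d!=O(d)$ for either posterior. Otherwise, $b=\lfloor\log_4(M/(6d))\rfloor=\Omega(\ln M)$. Every order can be chopped into $t=\lceil d/b\rceil=O(r)$ buckets of size at most $b$, and at most $t^d$ bucket orders arise in this way. One of them is therefore respected with probability at least $t^{-d}$.

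By Proposition 4 and (1), $R\le d\ln r+O(d)$. The same bound holds for $R^{\rm ord}$, since marginalizing out $\sigma$ cannot increase KL divergence.

**Lower bound in (a).** We may assume that $\kappa$ exceeds the constant of Lemma 2, since otherwise the lower bounds in (a) and (c) are trivial for large $C$.

Let $V$ consist of the vertices of $\Gamma$ and $\Delta$ auxiliary vertices, whose only allowed parent set is $\emptyset$. For $v$ in $\Gamma$, number the neighbours of $v$, and identify a set $P$ of neighbours with a vector $x\in\mathbb F_2^\Delta\cong\mathbb F_{2^\Delta}$. Let $c_v(P)$ be the set of auxiliary vertices with indicator vector $x^3$. Allow exactly the parent sets $P\cup c_v(P)$, and give every allowed set score $1$. These scores are $k$-sparse, and $p$ is uniform over a set in bijection with the acyclic orientations of $\Gamma$.

The allowed parent sets are rigid, by the classical property of the pairs $(x,x^3)$ (Lindström, 1969). A violation would give four distinct elements with $x_1+x_2=x_3+x_4\neq0$ and $x_1^3+x_2^3=x_3^3+x_4^3$. In characteristic two,
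$$x^3+y^3=(x+y)\big((x+y)^2+xy\big).$$
Hence $x_1x_2=x_3x_4$, so $\{x_1,x_2\}=\{x_3,x_4\}$, a contradiction.

Let $q$ be a circuit of size at most $M$ with finite divergence, so that $\operatorname{supp}q\subseteq\operatorname{supp}p$. Apply Proposition 6, and then Proposition 5 with $b=\lfloor\ln M\rfloor$. This covers $\operatorname{supp}q$ by $e^{O(d)}$ confined families.

Within a family, each edge of $\Gamma$ between different parts has a fixed direction. By property 3, the edges inside parts form a graph of average degree at most $8D$. By Lemma 1 and the AM–GM inequality, the family has at most $(1+8D)^n$ members. Thus
$$|\operatorname{supp}q|\le e^{O(d)}D^d.\tag{4}$$
Lemma 1, property 1 and $d^\Delta\le e^d$ give $\mathrm{ao}(\Gamma)\ge e^{-O(d)}\kappa^d$. Now (1) yields $\mathrm{KL}(q\|p)\ge d\ln(\kappa/D)-O(d)$.

**Lower bound in (c).** Use the same scores. At each step of topologically sorting an orientation of $\Gamma$, the available vertices form an independent set. Inserting the auxiliary vertices afterwards, we get $\mathrm{ext}(G)\le\alpha^nd^\Delta$.

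Every order that starts with the auxiliary vertices is consistent with some graph in the support, so $\sum_Gw(G)\,\mathrm{ext}(G)\ge n!$. Therefore
$$p^{\rm ord}(G)\le\frac{\alpha^nd^\Delta}{n!}\le e^{O(d)}\Big(\frac{\ln\kappa}{\kappa}\Big)^d .$$
Together with (1) and (4), this gives $\mathrm{KL}(q\|p^{\rm ord})\ge d\ln\kappa-O(d\ln\ln d)$.

**Part (b).** For small $c$, the condition $d^2\le M\le e^{cd}$ forces $d$ to be large. There is an absolute $h>0$ such that, for all large $d$, some $4$-regular graph on $V$ has at least $h|A|$ edges leaving every set $A$ with $|A|\le d/2$ (see Hoory et al., 2006).

Give score $1$ to the empty parent set and to each single neighbour in this graph, and score $0$ to all other sets. These scores are $1$-sparse. They are also rigid, since any violation of rigidity involves a set with two elements. Propositions 6 and 5, with $b=\lfloor d/2\rfloor$, cover the support of any circuit of finite divergence by $M^{O(1)}$ confined families.

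Fix one such family $\mathcal F$. At least $hd/2$ edges join different parts, and they contain a matching of size $t\ge hd/14$. Each matching edge has a direction $u_i\to v_i$ that never occurs in $\mathcal F$.

For $G\in\mathcal F$ and $J\subseteq\{1,\dots,t\}$, define $G^J$ by setting $G_{u_i}=\emptyset$ and $G_{v_i}=\{u_i\}$ for all $i\in J$. Every new edge leaves a source, so $G^J$ is acyclic and lies in $\operatorname{supp}p$. The set $J$ can be read off from $G^J$, and for fixed $J$ the map is at most $25^{|J|}$-to-one. Hence
$$|\operatorname{supp}p|\ge|\mathcal F|\sum_J25^{-|J|}=|\mathcal F|\,(26/25)^t.$$
By (1), $\mathrm{KL}(q\|p)\ge\Omega(d)-O(\ln M)$. This is at least $cd$ when $c$ is small enough. ∎

### B.5 Negative and Complex Weights

Suppose the products of a column circuit all split their scopes according to one fixed binary tree on $V$. Allow arbitrary complex weights and leaf values, provided the output is a distribution $q$. Suppose $q$ has finite divergence from the posterior used in part (a).

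Apply the procedure of Appendix B.1 to the fixed tree, with $b=\lfloor\ln M\rfloor$. This yields at most $2d/b$ scopes $A$. For each of them, $q$ is a sum of at most $M+1$ terms of the form $f(G_A)\,h(G_{V\setminus A})$. Viewed as a matrix indexed by $G_A$ and $G_{V\setminus A}$, it therefore has rank at most $M+1$.

Supported graphs that orient the edges of $\Gamma$ leaving $A$ in pairwise different ways index a nonsingular diagonal submatrix. So at most $M+1$ such orientations occur for each $A$. The edges of $\Gamma$ between different parts thus have only $e^{O(d)}$ joint orientations, and (4) follows as before.

## C Proof of Theorem 2

For large $C$, the assumptions imply that $k^2\theta$ is as small a constant as we wish, that $N\ge C\ln d$, and that $1/N\le\theta^2$.

**Covariances.** The covariance of $\boldsymbol X$ is $\Sigma=\sum_{i,j\ge0}(B^\top)^iB^j$. A product of $\ell$ factors, each equal to $B$ or $B^\top$, has entries of magnitude at most $2\theta(2k\theta)^{\ell-1}$. Hence, entrywise,
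$$\Sigma=I+B+B^\top+O(k\theta^2).$$
Let $X$ be the $N\times d$ data matrix and $\hat\Sigma=X^\top X/N$. By Bernstein's inequality for products of Gaussians and a union bound, there is an absolute $C_0$ such that, with probability at least $1-1/d$,
$$\max_{u,v}|\hat\Sigma_{uv}-\Sigma_{uv}|\le\eta:=C_0\sqrt{(\ln d)/N}.$$
We work on this event. For large $C$ we have $\eta\le\theta/4$.

**Local scores.** Let $|P|\le k$, and put $y=(\hat\Sigma_{uv})_{u\in P}$ and $E=\hat\Sigma_{PP}-I+I/N$. Integrating out the weights gives, up to a term independent of $P$,
$$\ln w_v(P)=-|P|\big(a\ln d+\tfrac12\ln N\big)-\tfrac12\ln\det(I+E)+\tfrac N2\,y^\top(I+E)^{-1}y .$$
Here $\|E\|=O(k\theta)$ and $\|y\|^2=O(k\theta^2)$. Replacing $E$ by $0$ therefore changes the expression by $O(k^2\theta+Nk^2\theta^3)=O(1)$. Thus
$$w_v(P)=e^{\pm O(1)}\prod_{u\in P}\lambda_{uv},\qquad\lambda_{uv}=\lambda_{vu}=d^{-a}N^{-1/2}\exp\big(N\hat\Sigma_{uv}^2/2\big).$$

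If $uv\notin\Gamma$, then $N\hat\Sigma_{uv}^2/2\le N\eta^2+O(Nk^2\theta^4)\le C_0^2\ln d+1$. Choosing $a=C_0^2+1$ gives $\lambda_{uv}\le1/d$.

If $uv\in\Gamma$, then $|\hat\Sigma_{uv}|\ge\theta/2$. So $\lambda_{uv}\ge d^{-a}N^{-1/2}(dN)^{C/8}\ge d$ for large $C$.

Let $\Lambda=\prod_{uv\in\Gamma}\lambda_{uv}$. Every acyclic orientation of $\Gamma$ has weight $e^{\pm O(d)}\Lambda$. A DAG whose skeleton differs from $\Gamma$ in $j$ pairs has weight at most $e^{O(d)}\Lambda d^{-j}$.

**Mass of a confined family.** Let $\mathcal F$ be confined by $\Pi$, and let $\Gamma_\Pi$ consist of the edges of $\Gamma$ inside parts. A graph $G\in\mathcal F$ is determined by three things:

- the edges of $\Gamma$ that it omits;
- its directed edges outside $\Gamma$;
- the orientation of $\Gamma_\Pi$ induced by $\sigma(G)$.

Summing over these choices,
$$w(\mathcal F)\le e^{O(d)}\Lambda\,\mathrm{ao}(\Gamma_\Pi)\,(1+2/d)^{\binom d2}\le e^{O(d)}\Lambda\,\mathrm{ao}(\Gamma_\Pi).$$
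The family of all DAGs is confined by $\Pi=\{V\}$ and contains every acyclic orientation of $\Gamma$. So $Z=e^{\pm O(d)}\Lambda\,\mathrm{ao}(\Gamma)$, and
$$p(\mathcal F)\le e^{O(d)}\,\frac{\mathrm{ao}(\Gamma_\Pi)}{\mathrm{ao}(\Gamma)}.$$

**Lower bound.** If the parts of $\Pi$ have size at most $b$, Lemma 1 now gives $p(\mathcal F)\le e^{-\Phi_\Gamma(b)+O(d)}$. A column circuit of finite divergence is supported on DAGs. Since $b=\Omega(\ln M)$, Proposition 5 covers its support by $e^{O(d)}$ such families. The lower bound follows from (1).

**Upper bound.** Take a partition $\Pi$ attaining $\Phi_\Gamma(b)$, and order its parts arbitrarily as buckets. Exactly $\mathrm{ao}(\Gamma_\Pi)$ acyclic orientations of $\Gamma$ respect this bucket order. By Lemma 1, its posterior probability is therefore at least $e^{-\Phi_\Gamma(b)-O(d)}$. Proposition 4 and the equality case of (1) give the required OrderSPN. ∎
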